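# The Cost of Extraneous Lags in Estimating the Lyapunov Exponent of a Noisy One-Dimensional Map

Claude

*Autonomous unpublished manuscript*

The dominant Lyapunov exponent is often estimated from an autoregression with more lags than the system needs. We determine what the extra lags cost, whatever procedure is used. The model has $d\ge2$ lags, Gaussian noise of known variance, and a periodic regression function in a Hölder ball of smoothness $s>1$. The true system is a smooth one-lag map, interior to the ball, with nondegenerate turning points. If $s<d+1$, the exponent is unbounded below on every neighborhood of this map, and no valid test for the presence of chaos has power above its level there. If $s>d+1$, the minimax risk from $N$ observations over suitable shrinking neighborhoods has exact order $N^{-(s-1)/(2s+d)}(\log N)^{d-2}$. Among confidence intervals valid over the whole ball, this is also the optimal distance from the true exponent to the upper endpoint. For the lower endpoint the logarithmic factor drops out.

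KEY WORDS: Chaos; Curse of dimensionality; Embedding dimension; Honest confidence intervals; Minimax rates; Products of random matrices.

## 1. INTRODUCTION

Evidence for chaos in a noisy time series usually takes the form of a positive estimate of the dominant Lyapunov exponent. McCaffrey, Ellner, Gallant, and Nychka (1992) obtained such estimates by fitting the model

$$x_t=f(x_{t-1},\ldots,x_{t-d})+\sigma e_t \tag{1.1}$$

nonparametrically and multiplying the fitted Jacobians. They proved consistency at a slow rate and conjectured that the exponent can be estimated as accurately as the derivatives of $f$. The order of the system is rarely known, so they also asked for methods that either select $d$ or tolerate extraneous lags.

We study how far these aims can be achieved when the true system is a noisy one-dimensional map, $x_t=g(x_{t-1})+\sigma e_t$. Its exponent is the simple average $E\log|g'(x_t)|$, and the extra lags contribute only exponents equal to $-\infty$. One might therefore expect the extra lags to be harmless. We show that each of them uses up one derivative of smoothness. Once the derivatives run out, valid inference about the presence of chaos is impossible. Before that point the exponent suffers the full $d$-dimensional curse of dimensionality, and each lag beyond the second costs a further factor of $\log N$.

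For example, suppose that $f$ is assumed to have smoothness $4.5$. In the periodic Gaussian setting of Section 2, the local minimax risk is of order $N^{-7/22}$ with two lags and $N^{-7/24}\log N$ with three. With four or more lags it is infinite.

Section 2 describes the model. Section 3 reviews earlier work, states the results, and gives the expansion of the exponent on which the rates depend. Section 4 discusses their scope. Proofs are in the Appendixes.

## 2. LYAPUNOV EXPONENTS IN A MODEL WITH EXTRANEOUS LAGS

Throughout, $d\ge2$, the $e_t$ are independent standard normal variables, and $\sigma>0$ is known. The function $f$ is real valued with period 1 in each argument, which makes the state space effectively compact. We observe $x_1,\ldots,x_N$ from the stationary process.

Let $\mathbf X_t=(x_t,\ldots,x_{t-d+1})$, and let $\mathbf J_t$ be the companion matrix with top row $\nabla f(\mathbf X_t)$. The dominant exponent is

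$$\lambda(f)=\lim_{n}\frac1n\log\|\mathbf J_n\cdots\mathbf J_1\|=\inf_n\frac1nE_f\log\|\mathbf J_n\cdots\mathbf J_1\|, \tag{2.1}$$

where the limit holds almost surely (Furstenberg and Kesten 1960).

For $s>1$ let $\|\cdot\|_{C^s}$ be the Hölder norm. At integer $s$ it requires Lipschitz derivatives of order $s-1$. We write $\|\cdot\|_p$ for Lebesgue norms over one period. The model is

$$\mathcal F=\{f:\|f\|_{C^s}\le L\}.$$

A function of one variable is regarded as a function of the first of $d$ arguments.

*Assumption 1.* The true map $g$ is an infinitely differentiable periodic function of one variable, $\|g\|_{C^s}<L$, and $|g'|+|g''|>0$ everywhere.

Such a map has a finite, nonzero number of turning points, and $\lambda(g)=E_g\log|g'(x_t)|$ is finite. The map $A\sin2\pi x$ is a chaotic example when $A$ is large. For $s>d+1$ and $\mu>0$, let $\mathcal G_\mu$ be the set of one-lag members of $\mathcal F$ with $|g'|+|g''|\ge\mu$.

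We use three elementary properties, each uniform over $\mathcal F$. Densities and conditional probabilities refer to the observations reduced modulo 1.

**P1.** The chain $(\mathbf X_t,e_{t+1})$ is uniformly mixing at an exponential rate. The conditional density of any $x_j$, given all the others, is bounded.

**P2.** The joint density $p_f$ of a fixed number of consecutive observations is bounded in $C^s$ and bounded away from 0. Moreover, $\|p_f-p_g\|_\infty\le C\|f-g\|_\infty$. We write $\pi_f$ for the density of $\mathbf X_t$.

**P3.** The total variation distance between the laws of the data under $f$ and $g$ is at most $C\|f-g\|_\infty+C\sqrt N\|f-g\|_2$.

To verify these, note that all transition densities over $d$ or more consecutive observations are products of wrapped normal densities, which are smooth and positive. This gives P1 and Doeblin's condition, and hence $\|\pi_f-\pi_g\|_1\le C\|f-g\|_\infty$. Integrating the products against $\pi_f$ gives P2. For P3, start both chains from $\pi_g$ and apply Pinsker's inequality to the divergence $NE_g(f-g)^2/(2\sigma^2)$.

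It is convenient to expand the Jacobian product as a sum. Call the integers *sites*, and call an interval $I=\{t-k+1,\ldots,t\}$ with $1\le k\le d$ a *tile*. For $f=g+h$ put

$$f_I=\partial_kf(\mathbf X_t),\qquad h_I=\partial_kh(\mathbf X_t),\qquad a_j=g'(x_j),\qquad a_S=\prod_{j\in S}a_j.$$

For an interval $K$, let $D_K$ be the sum of $\prod_If_I$ over all partitions of $K$ into tiles, with $D_\emptyset=1$. Splitting off the last tile shows that $D_{[1,n]}$ is the $(1,1)$ entry of $\mathbf J_n\cdots\mathbf J_1$. Almost surely,

$$D_K=a_KZ_K,\qquad Z_K=\sum\prod_I\frac{h_I}{a_I}, \tag{2.2}$$

where the sum is over all collections of disjoint tiles in $K$, including the empty collection.

A tile of length $d$ has $d$ factors in its denominator. All of them are small when the series stays near a turning point for $d$ steps. This is the source of every effect described below.

## 3. LIMITS ON ESTIMATING THE EXPONENT

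### 3.1 Earlier Results

Convergence rates for Jacobian estimators were given by Ellner, Gallant, McCaffrey, and Nychka (1991) and by McCaffrey et al. (1992). Whang and Linton (1999) and Shintani and Linton (2004) derived limiting distributions and tests for chaos. These results describe particular estimators at a fixed system, and they do not limit what other procedures might achieve. The spurious exponents studied by Sauer, Tempkin, and Yorke (1998) and Dechert and Gençay (2000) arise in deterministic reconstructions, where $f$ is not identified off the attractor. In (1.1) it is identified everywhere.

Continuity of the exponent is known for compactly supported iid invertible matrices (Avila, Eskin, and Viana 2023). For singular matrices, vanishing products are a known source of discontinuity. Duarte and Graxinha (2025) proved Hölder continuity for possibly singular iid matrices under a spectral gap, quasi-irreducibility, and a uniform negative moment for $\|\mathbf Jv\|$. The last condition fails here, because the last column of $\mathbf J_t$ is zero under $g$.

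We know of no earlier smoothness threshold or exact rate for the exponent in the presence of extraneous lags. Our statistical arguments use the two-point and modulus-of-continuity methods for functionals (Donoho 1994; Low 1997).

### 3.2 Too Many Lags for the Assumed Smoothness

**Theorem 3.1.** Under Assumption 1 there are infinitely differentiable periodic functions $f_n$ of $d$ variables such that

(a) $\|f_n-g\|_{C^{d+1}}$ is bounded, and $\|f_n-g\|_{C^r}\to0$ for every $r<d+1$;

(b) every $\lambda(f_n)$ is finite, and $\lambda(f_n)\to-\infty$.

Consequently, if $s<d+1$, then for every $N$, every real-valued estimator $\hat\lambda$, every $A>0$, and every $C^s$ neighborhood $\mathcal U$ of $g$,

$$\sup_{f\in\mathcal U\cap\mathcal F}P_f\{|\hat\lambda-\lambda(f)|>A\}=1.$$

Moreover, a test with level $\alpha$ on $\{f\in\mathcal F:\lambda(f)\le0\}$ rejects with probability at most $\alpha$ under $g$, however large $\lambda(g)$ may be. The assertion about tests also holds for $s=d+1$ if $L$ exceeds a constant depending on $g$ and $d$.

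The proof is in Appendix A. The systems $f_n$ satisfy the ergodicity and finiteness conditions in Assumptions 2 and 3 of McCaffrey et al. (1992).

### 3.3 Exact Rates Above the Threshold

Put

$$r_N=N^{-(s-1)/(2s+d)},\qquad \ell_N=(\log N)^{d-2}.$$

**Theorem 3.2.** Let Assumption 1 hold with $s>d+1$. Then the restriction of $\lambda$ to $\mathcal F$ is continuous at $g$ in the supremum norm. For every sufficiently small $\epsilon>0$, the neighborhoods

$$\mathcal U_N=\{f\in\mathcal F:\|f-g\|_\infty\le N^{-(1-\epsilon)s/(2s+d)}\}$$

satisfy

$$\inf_{\hat\lambda}\ \sup_{f\in\mathcal U_N}E_f|\hat\lambda-\lambda(f)|\asymp r_N\ell_N\qquad\text{as }N\to\infty.$$

The optimal uniform rate for estimating first derivatives in $d$-dimensional regression is $\beta_N=(\log N/N)^{(s-1)/(2s+d)}$ (Stone 1982). For $d\ge3$ we have $r_N\ell_N/\beta_N\to\infty$. Thus no estimator of $\lambda$ attains, uniformly near $g$, the accuracy $\beta_N$ suggested by Conjecture 3.1 of McCaffrey et al. (1992). That conjecture itself concerns a fixed system and a finite-block exponent, and we do not address it in that form.

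The next result involves no shrinking neighborhood. An interval $[\underline\lambda,\overline\lambda]$, possibly with infinite endpoints, is *honest* at level $1-\alpha$ if

$$\liminf_{N\to\infty}\ \inf_{f\in\mathcal F}P_f\{\underline\lambda\le\lambda(f)\le\overline\lambda\}\ge1-\alpha.$$

**Theorem 3.3.** Let $s>d+1$ and $0<\alpha<\alpha'<1$.

(a) Under Assumption 1 there is a $c_0>0$ such that, for every honest interval, each of the events

$$\overline\lambda\ge\lambda(g)+c_0r_N\ell_N,\qquad \underline\lambda\le\lambda(g)-c_0r_N$$

has $P_g$-probability at least $1-\alpha'$ for all large $N$.

(b) For each $\mu>0$ there is an honest interval, constructed without knowledge of $g$, such that under every $g\in\mathcal G_\mu$,

$$\overline\lambda-\lambda(g)=O_p(r_N\ell_N),\qquad \lambda(g)-\underline\lambda=O_p(r_N).$$

Both theorems are proved in Appendix D.

### 3.4 An Expansion of the Exponent

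Let $s>d+1$ and $g\in\mathcal G_\mu$. For small $\delta>0$ take

$$\beta=\delta^{s-1},\qquad \tau=\min\Big\{1,\frac{s-d-1}{2d+1}\Big\},\qquad \delta^{1+2\tau}\le\rho\le\delta^{1+\tau}. \tag{3.1}$$

These choices give $\beta\le\delta^\tau\rho^d$. With $\psi_\rho=1\{|g'|\ge\rho\}/g'$, define the linear functional

$$\mathcal L_\rho(h)=\sum_{k=1}^d\int\partial_kh(z)\prod_{i=1}^k\psi_\rho(z_i)\,\pi_g(z)\,dz.$$

There is also a nonlinear term. Put

$$\Phi_\rho(B)=\int_{-\rho}^{\rho}\log|1+B/a|\,da,\qquad\text{so that}\qquad \Phi_\rho'(B)=\log\Big|\frac{\rho+B}{\rho-B}\Big|. \tag{3.2}$$

The function $\Phi_\rho$ is even, vanishes at 0, increases with $|B|$, and satisfies $\Phi_\rho(\rho)=2\rho\log2$. Define

$$\mathcal P_\rho(h)=\sum_{c:\,g'(c)=0}\frac1{|g''(c)|}\int\Phi_\rho\Big(\sum_{I\ni0}\frac{h_I}{a_{I\setminus0}}\Big)\,p_g\prod_{0<|i|<d}dx_i. \tag{3.3}$$

Here $x_0=c$, and $p_g$ is the density of $(x_i)_{|i|<d}$. The integral is restricted to $|a_i|\ge\rho$ for $i<0$ and to $|a_i|\ge\beta^2$ for $i>0$. Thus $\mathcal P_\rho$ is nonnegative and even in $h$.

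**Theorem 3.4.** Let $s>d+1$. As $\delta\to0$,

$$\lambda(g+h)-\lambda(g)=\mathcal L_\rho(h)+\mathcal P_\rho(h)+O(\beta\delta^{\tau/5}),$$

uniformly over $g\in\mathcal G_\mu$, over $g+h\in\mathcal F$ with $\|h\|_\infty\le\delta^s$, and over $\rho$ in (3.1).

The linear term is as hard to estimate as a first derivative at a point in $d$ dimensions. The nonlinear term supplies the factor $\ell_N$, and its sign explains why only the upper confidence limit is affected by that factor. The main difficulty in the proof is to exclude deep cancellations in long products. Appendix B does this, and Appendix C derives the expansion.

## 4. DISCUSSION

The lower bounds apply to splines, neural nets, and procedures that select the order from the data. Order selection may give a good point estimate at $g$ itself. It cannot justify a shorter interval or a more powerful test, as long as validity is claimed over the $d$-lag model.

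The results are confined to periodic models with Gaussian noise and a true system of order one. They do not conflict with the good performance that McCaffrey et al. (1992) reported for the noisy Hénon map with five lags, since that map is invertible. The interval in Theorem 3.3(b) serves to show that the lower bounds are exact, and it is uninformative far from one-lag systems. We have not determined the minimax rate on a fixed neighborhood of $g$, or the behavior at $s=d+1$ for small perturbations.

## APPENDIX A: PROOF OF THEOREM 3.1

Fix a turning point $c$ and put $\mathbf c=(c,\ldots,c)$. Let $\chi$ be a smooth even function, nonincreasing on $[0,\infty)$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$.

The idea is to replay the recent shocks with the oldest lag reset to $c$. Define

$$\xi_d=c,\qquad \xi_k=g(\xi_{k+1})+z_k-g(z_{k+1})\quad(k=d-1,\ldots,1).$$

Because $g'(c)=0$, induction gives $\xi_k-z_k=O(|z-\mathbf c|^{d-k+1})$. The smooth function $g(\xi_1)-g(z_1)$ therefore vanishes to order $d+1$ at $\mathbf c$. For small $\delta$, let $h$ be the periodic extension of

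$$\{g(\xi_1)-g(z_1)\}\prod_{k=1}^d\chi\Big(\frac{z_k-c}{\delta}\Big).$$

Its derivatives of order $j\le d+1$ are $O(\delta^{d+1-j})$. Put $f_\theta=g+\theta h$ for $0<\theta<1$.

The variable $\xi_1$ depends on $z$ only through the differences $z_k-g(z_{k+1})$. Its derivative in the direction $v$ with $v_k=\prod_{l>k}g'(z_l)$ is consequently zero. Hence, where $\max_k|z_k-c|<\delta$,

$$\nabla f_\theta(z)\cdot v=(1-\theta)\prod_{k=1}^dg'(z_k). \tag{A.1}$$

Consider the event that $x_1,\ldots,x_d$ are within $\delta$ of $c$, while $x_0$ and $x_{d+1}$ are farther than $2\delta$ from $c$. Its probability is at least $c_1\delta^d$ for a constant $c_1>0$. On this event, all of $\mathbf J_0,\ldots,\mathbf J_{2d}$ except $\mathbf J_d$ coincide with the Jacobians of $g$. The range of $\mathbf J_{d-1}\cdots\mathbf J_0$ lies in the span of $v$, evaluated at $z=\mathbf X_d$. By (A.1), $\mathbf J_{2d}\cdots\mathbf J_0$ is $1-\theta$ times the corresponding product for $g$. So (2.1) gives

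$$\lambda(f_\theta)\le C+\frac{c_1\delta^d}{2d+1}\log(1-\theta). \tag{A.2}$$

We next show that $\lambda(f_\theta)$ is finite for almost every $\theta$. Let $U=[c-2\delta,c+2\delta]$. We have $h_I=0$ unless $x_j\in U$ for every $j\in I$. Thus $Z_{[1,n]}$, formed with $\theta h$, factors over the maximal runs of visits to $U$. By P1,

$$\frac1nE_{f_\theta}\log^-|Z_{[1,n]}|\le\sum_{k\ge1}C^k\int_{x_1,\ldots,x_k\in U}\log^-|Z_{[1,k]}|\,dx_{2-d}\cdots dx_k. \tag{A.3}$$

As a polynomial in $\theta$, $Z_{[1,k]}$ is a product of at most $k$ factors $1-w\theta$. For every complex $w$,

$$\int_0^1\log^-|1-w\theta|\,d\theta\le\int_0^1\log^-\big|1-|w|\theta\big|\,d\theta\le4.$$

The integral over $\theta$ of the right side of (A.3) is therefore at most $\sum_k4k(4C\delta)^k$, which is finite for small $\delta$. Since $\log|a_0|$ is integrable, (2.1) and (2.2) show that $\lambda(f_\theta)>-\infty$ for almost every $\theta$.

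Let $\delta\to0$, and choose such values of $\theta$ close enough to 1 in (A.2). This proves (a) and (b). For fixed $N$, P3 shows that the law of the data under $f_n$ converges in total variation to the law under $g$. The remaining assertions follow, because $f_n$ eventually belongs to $\mathcal F$ in each of the stated cases. ∎

## APPENDIX B: LOWER BOUNDS FOR JACOBIAN PRODUCTS

In Appendixes B–D we assume $s>d+1$. Upper bounds are uniform over $g\in\mathcal G_\mu$ and $f=g+h\in\mathcal F$. The set $\{|g'|<\mu/2\}$ has boundedly many components. Each contains one turning point, and $|g''|\ge\mu/2$ on it.

**Lemma B.1.** For every $m>0$ there are $A,\zeta>0$ such that $\|h\|_{C^{d+1}}\le\zeta$ implies

$$P_f\{\log|D_{[1,n]}|<-Av\}\le v^{-m}\qquad\text{for all }v\ge n\ge1.$$

We differentiate $D_{[1,n]}$ once at every site near a turning point, which produces a quantity that cannot be small. We then remove the derivatives one at a time. The argument is a multiscale induction in the spirit of Fröhlich and Spencer (1983). It uses path switching (Lindström 1973) in place of the avalanche principle of Goldstein and Schlag (2001), and a tree recursion of the kind studied by Derrida and Retaux (2014).

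*Proof.*

*Step 1: Differentiated products.* For a set of sites $S$, let

$$u_K=u_K^S=\Big(\prod_{j\in S\cap K}\frac{\partial}{\partial x_j}\Big)D_K.$$

By Leibniz's rule, $u_K$ is a sum over at most $(2d)^{|K|}$ *configurations*. A configuration consists of a tiling of $K$ and an assignment of each $j\in S\cap K$ to a tile with right endpoint in $[j,j+d-1]$. Each factor is a derivative of $f$ of order at most $d+1$. Hence $|u_K|\le C^{|K|}$, and $u_K$ is Hölder in each variable with exponent $\gamma=\min(1,s-d-1)$ and constant $C^{|K|}$.

Call the bond between two adjacent sites *open* if no tile or assignment crosses it. A configuration splits into two separate configurations at an open bond. A factor whose tile or assigned derivatives cross a bond is a derivative of $h$, and it crosses at most $d-1$ bonds.

For $|K|\ge2$, let $K^-$, $K^+$, and $K^\circ$ denote $K$ without its left endpoint, its right endpoint, and both endpoints. We claim that

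$$|u_Ku_{K^\circ}-u_{K^-}u_{K^+}|\le\eta^{|K|},\qquad \eta=C\zeta^{1/(2d)}. \tag{B.1}$$

Both products are sums over pairs of configurations. Pairs with a common open bond in $K$ cancel, by exchanging their parts to the right of the first such bond. Every other pair contains at least $(|K|-1)/(d-1)\ge|K|/(2d)$ factors that are derivatives of $h$. This proves (B.1).

Put

$$W_K=\log\Big|\frac{u_Ku_{K^\circ}}{u_{K^-}u_{K^+}}\Big|\quad(|K|\ge2),\qquad W_{\{j\}}=\log|u_{\{j\}}|.$$

Whenever these are finite, telescoping gives

$$\log|u_V|=\sum_{K\subset V}W_K, \tag{B.2}$$

with the sum over subintervals of $V$. By (B.1), if $|K|\ge2$ and $\eta e^{2A'}\le1/2$, then

$$|u_{K^\pm}|\ge e^{-A'|K|}\quad\text{implies}\quad |W_K|\le2(\eta e^{2A'})^{|K|}. \tag{B.3}$$

Set $R=2+2/\gamma$, fix an integer $\Lambda\ge8R+4+d$, and put $Q=\Lambda^3$. We shall take $\omega$ large, depending on $m$, and then $\zeta$ small.

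Start with $S_0=\{j:|a_j|<4e^{-\omega}\}$. For this set, $|u_{\{j\}}|\ge2e^{-\omega}$ at every site. Induction on $|V|$, using (B.2) and (B.3), gives

$$\log|u_V^{S_0}|\ge|V|\Big\{\log2-\omega-\sum_{k\ge2}2(\eta e^{2\omega})^k\Big\}\ge-\omega|V|. \tag{B.4}$$

*Step 2: The deletion procedure.* At stage $i\ge1$ write $v_K=2\omega(|K|+\Lambda^{i-1})$. Say that site $j$ *fails* at this stage if, for some interval $K$ with $|K|\le\Lambda^i$ and some $S$ with $j\in S\subset K$,

$$|u_K^S|\ge e^{-v_K}\qquad\text{and}\qquad |u_K^{S\setminus j}|<e^{-Rv_K}. \tag{B.5}$$

Fix $K$, $S$, and every coordinate except $x_j$. Divide the circle into $O(e^{2v_K/\gamma})$ arcs on each of which $u_K^S$ varies by at most $e^{-v_K}/2$. Since $u_K^S$ is the derivative of $u_K^{S\setminus j}$, the set (B.5) has length at most $4e^{(1-R)v_K}$ in each arc. Its total length is $O(e^{-v_K})$. There are at most $k2^k$ choices of $(K,S)$ with $|K|=k$. By P1, for large $\omega$,

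$$P_f\{j\text{ fails at stage }i\mid x_l,\ l\ne j\}\le e^{-2\omega\Lambda^{i-1}}. \tag{B.6}$$

Choose $k_0\ge1$ with $Q^{k_0-1}\le v<Q^{k_0}$, and restrict attention to sites in $[1,Q^{k_0}]$. For $0\le k\le k_0$, divide this interval into consecutive *blocks of level $k$*, each of length $Q^k$. The blocks form a $Q$-ary tree. Mark a block of level 0 if its site lies in $S_0$. Mark a block of level $k\ge1$ if one of its sites fails at stage $2k-1$ or $2k$.

Begin with $S=S_0$. At stage $2k-1$ visit the odd-numbered blocks of level $k$, and at stage $2k$ the even-numbered ones. From each unmarked block that still meets $S$, delete one site of $S$.

*Step 3: The cost of a deletion.* We show that throughout the procedure, for every interval $V$,

$$\log|u_V^S|\ge-\omega|V|-\omega\sum_{j\in V\text{ deleted}}\Lambda^{i(j)}, \tag{B.7}$$

where $i(j)$ is the stage at which $j$ was deleted. Initially this is (B.4).

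Suppose that $j$ is about to be deleted at stage $i$, and put $S'=S\setminus j$. Sites deleted at a common stage $i'$ are more than $\Lambda^{3i'/2}$ apart. An interval $K\ni j$ therefore contains at most $1+|K|\Lambda^{-3i'/2}$ sites deleted at stage $i'<i$, and at most $|K|\Lambda^{-3i/2}$ sites already deleted at stage $i$. Thus (B.7) gives $|u^S_{K'}|\ge e^{-v_K}$ for every subinterval $K'$ of $K$.

It suffices to prove, by induction on the length of $V\ni j$, that

$$\log|u_V^{S'}|\ge\log|u_V^S|-\omega\Lambda^i. \tag{B.8}$$

If $j\in K\subset V$, then every proper subinterval $K'$ of $K$ satisfies $|u_{K'}^{S'}|\ge e^{-Rv_K}$. When $j\notin K'$, nothing has changed. When $j\in K'$ and $|K'|\le\Lambda^i$, the bound holds because $j$ does not fail. For longer $K'$ it follows from the induction hypothesis.

Let $U=V\cap[j-\Lambda^{i-1},j+\Lambda^{i-1}]$. If $j\in K\subset V$ and $K\not\subset U$, then $v_K\le4\omega|K|$. So (B.3) applies to both $S$ and $S'$ with $A'=4R\omega$. Together these intervals change the sum (B.2) by at most

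$$\sum_{k\ge2}4k(\eta e^{8R\omega})^k\le1.$$

Intervals not containing $j$ do not change it. Finally, $|U|\le3\Lambda^{i-1}$ and $j$ does not fail, so the subintervals of $U$ contribute

$$\log|u_U^{S'}|-\log|u_U^S|\ge-Rv_U-\omega|U|\ge-(8R+3)\omega\Lambda^{i-1}.$$

This proves (B.8), and hence (B.7). If the procedure ends with $S$ empty, the same counting of deleted sites gives

$$\log|D_{[1,n]}|\ge-2\omega n-2\omega\Lambda^{2k_0}\ge-4\omega Qv. \tag{B.9}$$

*Step 4: The probability that a site remains.* Define the *load* of a block as the number of sites of $S$ in it just after its level has been processed. Suppose that the root has positive load. Let $\mathcal T$ consist of the blocks that, together with all their ancestors, have positive load. Its size $t$ exceeds $k_0$.

The load of a block in $\mathcal T$ of positive level is the sum of the loads of its children in $\mathcal T$, minus 1 if it is unmarked. The load of the root is thus the number of level-0 blocks in $\mathcal T$ minus the number of unmarked blocks in $\mathcal T$. Hence at least $t/2$ blocks of $\mathcal T$ are marked. For some $k$, at least $t2^{-k-3}$ of these have level $k$ and the same parity.

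Given all coordinates outside a block of level $k$, the probability that it is marked is at most $\exp(-\omega2^{k-1})$. This follows from (B.6) for $k\ge1$, and from P1 for $k=0$. For $k\ge1$ the mark depends only on sites within $\Lambda^{2k}+d\le Q^k$ of the block, and for $k=0$ it depends only on the block itself. By successive conditioning, these bounds multiply over blocks of the same level and parity.

A given tree, with a given set of at least $t/2$ marks, therefore has probability at most $e^{-\omega t/16}$. There are at most $(eQ)^t$ rooted subtrees of size $t$, and at most $2^t$ sets of marks on each. For large $\omega$, the probability that a site remains is at most

$$\sum_{t>k_0}(2eQe^{-\omega/16})^t\le Q^{-mk_0}\le v^{-m}.$$

Together with (B.9), this proves the lemma with $A=4\omega Q$. ∎

**Lemma B.2.** For every $m\ge8$, if $\|h\|_{C^{d+1}}$ is sufficiently small, then

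$$\big(E_f\big|\log|D_{[1,n]}|\big|^{m/2}\big)^{2/m}\le Cn$$

and

$$\lambda(f)=E_f\log|D_{[1,n]}|-E_f\log|D_{[1,n-1]}|+O(n^{2-m/2}).$$

*Proof.* The first assertion follows from Lemma B.1 and $|D_{[1,n]}|\le C^n$.

Now take $S=\emptyset$, and reduce $\zeta$ so that $\eta e^{2A}\le1/2$. By Lemma B.1 and (B.3), $|W_{[1,k]}|\le2^{1-k}$ outside an event of probability at most $2k^{-m}$. The Cauchy–Schwarz inequality on that event gives

$$E_f|W_{[1,k]}|\le Ck^{1-m/2}.$$

Thus $Y_t=\sum_{k\ge1}W_{(t-k,t]}$ is stationary and integrable. By (B.2), $\log|D_{[1,n]}|-\sum_{t=1}^nY_t$ is bounded in $L^1$. The ergodic theorem shows that $n^{-1}\log|D_{[1,n]}|\to E_fY_0$ in probability.

For large $n$, each entry of $\mathbf J_n\cdots\mathbf J_1$ is a linear combination, with bounded coefficients, of the $D_{[i,t]}$ with $2\le i\le d+1$ and $n-d<t\le n$. One entry equals $D_{[1,n]}$. Hence $\lambda(f)=E_fY_0=\sum_kE_fW_{[1,k]}$. The difference of expectations in the lemma is the sum of the first $n$ terms of this series. ∎

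## APPENDIX C: PROOF OF THEOREM 3.4

Write $O^*(\cdot)$ for a bound that holds up to a fixed power of $\log(1/\delta)$. Expectations are under $f$. By interpolation, the derivatives of $h$ of order $j\le d+1$ are $O(\delta^{s-j})$. In particular $h_I=O(\beta)$, and Lemma B.2 applies with any fixed $m$ once $\delta$ is small.

Take $n=\lceil\delta^{-\tau/12}\rceil$ and write $Z_n=Z_{[1,n]}$. By P2, $E\log|a_0|=\lambda(g)+O(\delta^s)$. With $m$ large, (2.2) and Lemma B.2 give

$$\lambda(f)-\lambda(g)=E\log|Z_n|-E\log|Z_{n-1}|+O(\beta\delta). \tag{C.1}$$

The $L^{m/2}$ norm of $\log|Z_n|$ is $O(n)$. Call an event *negligible* if its probability is $O^*(n\beta\delta^\tau)$. For large $m$, Hölder's inequality shows that a variable with $L^{m/2}$ norm $O^*(n)$ has integral $O^*(n^2\beta\delta^{\tau/2})$ over a negligible event.

In what follows, sites and tiles lie in $[1,n]$. Call site $j$ *small* if $|a_j|<\rho$. By P1, given the other coordinates, a site is small with probability $O(\rho)$, and $1\{|a_j|\ge\beta^2\}/|a_j|$ has mean $O^*(1)$.

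*No small site.* On this event,

$$\Sigma=\sum_I\frac{\beta}{|a_I|}\le Cn\beta\rho^{-d}\le Cn\delta^\tau,$$

so $\log|Z_n|=\sum_Ih_I/a_I+O(\Sigma^2)$. The remainder has integral $O^*(n^2\beta\delta^\tau)$. In the term indexed by $I$, dropping the condition on sites outside $I$ costs $O^*(n\rho\beta)$. The contribution of this event to $E\log|Z_n|$ is therefore

$$\sum_I\Delta_I+O^*(n^2\beta\delta^\tau),\qquad \Delta_I=E[h_I/a_I;\ \text{no site of }I\text{ is small}]. \tag{C.2}$$

*First small site at $j$.* Put

$$\Sigma_j=\sum_{I\not\ni j}\frac\beta{|a_I|},\qquad \bar B_j=\sum_{I\ni j}\frac\beta{|a_{I\setminus j}|}.$$

Let $B_j$ be the sum $\sum_{I\ni j}h_I/a_{I\setminus j}$, evaluated with $x_j$ moved to the nearest turning point.

Let $G_j$ be the event that no site before $j$ is small, that $|a_i|\ge\beta^2$ for all $i\ne j$, and that $\Sigma_j\le\delta^\tau$. This event does not involve $x_j$. By Markov's inequality, the probability that $j$ is the first small site and $G_j$ fails is $O^*(\rho n\beta\delta^{-\tau})$, which is negligible.

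Suppose that $G_j$ holds and $j$ is small. Group the terms of (2.2) by the tile, if any, that contains $j$. In each group, the sum over the remaining tiles is $1+O(\Sigma_j)$. Moving $x_j$ to the turning point changes $h_I$ by $O(\rho\delta^{s-2})=O(\beta\delta^\tau)$. Therefore

$$|a_jZ_n-(a_j+B_j)|\le\Theta_j,\qquad \Theta_j=C(\rho\Sigma_j+\delta^\tau\bar B_j).$$

The variable $\Theta_j$ does not involve $x_j$, is at least $\beta\delta^\tau$, and satisfies $E[\Theta_j;G_j]=O^*(n\beta\delta^\tau)$.

We integrate first over $a_j$ near each turning point. The event $|a_j+B_j|\le2\Theta_j$ has conditional probability $O(\Theta_j)$, so it is negligible. Off this event,

$$\big|\log|Z_n|-\log|1+B_j/a_j|\big|\le\frac{2\Theta_j}{|a_j+B_j|},$$

and the right side has integral $O^*(\Theta_j)$. On $G_j$ we have $|B_j|\le C\beta^{-2d}$, so $\log|1+B_j/a_j|$ has $L^{m/2}$ norm $O^*(1)$ there. The event that $j$ is the first small site thus contributes

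$$E\big[\log|1+B_j/a_j|;\ |a_j|<\rho,\ G_j\big]+O^*(n^2\beta\delta^{\tau/2}). \tag{C.3}$$

We now replace $G_j$ by the larger event $G_j'$ on which $|a_i|\ge\rho$ for $j-d<i<j$ and $|a_i|\ge\beta^2$ for $j<i<j+d$. On $G_j'$,

$$\int_{-\rho}^\rho\big|\log|1+B_j/a|\big|\,da=O^*(\min\{\rho,\bar B_j\}). \tag{C.4}$$

There are two cases on $G_j'\setminus G_j$. If some site at distance at least $d$ from $j$ is small, the bound $\bar B_j$ in (C.4) gives a cost of $O^*(n\rho\beta)$. Otherwise $|a_i|\ge\beta^2$ for all $i\ne j$ and $\Sigma_j>\delta^\tau$, and the bound $\rho$ gives a cost of $O^*(\rho n\beta\delta^{-\tau})$. Both are absorbed in the error in (C.3). Let $\Gamma_{j,n}$ denote the expectation in (C.3) with $G_j'$ in place of $G_j$.

*Conclusion.* Summing the contributions gives

$$E\log|Z_n|=\sum_I\Delta_I+\sum_{j=1}^n\Gamma_{j,n}+O^*(n^3\beta\delta^{\tau/2}),$$

and the error is $O^*(\beta\delta^{\tau/4})$. The same formula holds for $n-1$. By stationarity, $\Delta_I$ depends only on $|I|$, and $\Gamma_{j,n}$ depends only on $\min(j,d)$ and $\min(n+1-j,d)$. The subtraction in (C.1) leaves one $\Delta_I$ of each length and one interior $\Gamma_{j,n}$.

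In these terms the integrals of the absolute integrands are $O^*(\beta)$. By P2, replacing $p_f$ by $p_g$ costs $O^*(\beta\delta^s)$. In $\Gamma_{j,n}$, change variable from $x_j$ to $a_j$ and replace $p_g/|g''(x_j)|$ by its value at the turning point. This costs $O^*(\beta\rho)$. What remains is $\mathcal L_\rho(h)+\mathcal P_\rho(h)$. ∎

## APPENDIX D: PROOFS OF THEOREMS 3.2 AND 3.3

A map satisfying Assumption 1 lies in some $\mathcal G_\mu$. Continuity at $g$ follows from Theorem 3.4, because both terms of the expansion are $O^*(\beta)$. Put $b=N^{-1/(2s+d)}$, so that $r_N=b^{s-1}$.

### D.1 Lower Bounds

Take $\delta=b$ and $\rho=\delta^{1+\tau}$, so that $\beta=r_N$. With $c$ and $\chi$ as in Appendix A, consider the periodic extensions of

$$h(z)=\pm\theta\delta^sH\big((z-\mathbf c)/\delta\big),$$

where $H$ is smooth with compact support. For small fixed $\theta>0$, we have $g+h\in\mathcal F$ and $\|h\|_\infty\le\delta^s$. By P3, the laws of the data under $g$ and $g+h$ differ by at most $C\theta$ in total variation.

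*Raising the exponent.* Let $H(y)=y_d\prod_{k=1}^d\chi(y_k)$, and choose the sign so that $\mathcal L_\rho(h)\ge0$. Restrict the integral for $c$ in (3.3) to the following region:

- For $i<0$, require $|a_i|\ge\mu/2$.
- For $i>0$, require $x_i$ to lie in the component of $\{|g'|<\mu/2\}$ containing $c$.
- For $1\le i\le d-2$, require $\rho\le|a_i|\le\mu\delta/2$.
- Require $\beta^2\le|a_{d-1}|\le\theta\beta/(\rho|a_1\cdots a_{d-2}|)$.

The last upper limit lies between $\theta\beta$ and $\beta\rho^{1-d}\le\rho$. Thus $x_0,\ldots,x_{d-1}$ are all within $\delta$ of $c$. Since $x_{-1}$ is far from $c$, the only tile containing 0 with $h_I\ne0$ is $I=[0,d-1]$, for which $|h_I|=\theta\beta$. The argument of $\Phi_\rho$ has modulus at least $\rho$, so $\Phi_\rho\ge\rho$ on the region. Integrating first over $a_{d-1}$ gives

$$\mathcal P_\rho(h)\ge c_1\theta\beta\Big(\int_\rho^{\mu\delta/2}\frac{da}a\Big)^{d-2}.$$

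By Theorem 3.4, $\lambda(g+h)\ge\lambda(g)+c_0r_N\ell_N$ for large $N$.

*Lowering the exponent.* Let $H(y)=\chi'(y_1)\cdots\chi'(y_{d-1})\chi(y_d)$. When $x_0=c$, every $h_I$ with $0\in I$ vanishes, because $\chi'=0$ near 0. Hence $\mathcal P_\rho(h)=0$. The terms of $\mathcal L_\rho(h)$ with $k<d$ are $O(\beta\delta)$. The term with $k=d$ is

$$\pm\theta\beta\Big\{\pi_g(\mathbf c)\Big(\frac1{g''(c)}\int\frac{\chi'(y)}y\,dy\Big)^d+o(1)\Big\}.$$

The integral is strictly negative. A suitable choice of sign gives $\lambda(g+h)\le\lambda(g)-c_0r_N$.

The first perturbation lies in $\mathcal U_N$, so the two-point inequality gives the lower bound in Theorem 3.2. For either perturbation, an honest interval contains $\lambda(g+h)$ with $P_g$-probability at least $1-\alpha-C\theta-o(1)$. Taking $\theta$ small proves Theorem 3.3(a).

### D.2 The Two Terms of the Expansion

From now on take $\delta=b^{1-\epsilon}$, with $\epsilon$ so small that

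$$\delta^{s-1+\tau/5}\le r_N,\qquad \delta^{2s}\le b^{s+d/2}. \tag{D.1}$$

Let $\mathcal L$ and $\mathcal P$ be the averages of $\mathcal L_\rho$ and $\mathcal P_\rho$ over the range (3.1), under the probability measure $d\rho/\{\rho\tau\log(1/\delta)\}$. Theorem 3.4 holds for these averages.

By (3.2) and scaling, $\int_0^\infty|\Phi_\rho'(B)|\,d\rho/\rho$ is a finite constant for $B\ne0$. Hence

$$\int_0^\infty|\Phi_\rho(B)-\Phi_\rho(B')|\,\frac{d\rho}\rho\le C|B-B'|.$$

To compare $\mathcal P(h)$ and $\mathcal P(\tilde h)$, enlarge the domain in (3.3) to $\min_{i\ne0}|a_i|\ge\beta^2$ and apply this inequality. Each denominator $a_{I\setminus0}$ has at most $d-1$ factors, and each factor contributes one logarithm. The averaging removes one logarithm. Thus there is a measure $\nu$, not depending on $h$ or $\tilde h$, of total mass at most $C\ell_N$, such that

$$|\mathcal P(h)-\mathcal P(\tilde h)|\le\int|\nabla h-\nabla\tilde h|\,d\nu\qquad\text{for all }h,\tilde h\in C^1. \tag{D.2}$$

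**Lemma D.1.** There is a function $\phi_g$ with $\|\phi_g\|_2\le Cb^{-1-d/2}$ such that

$$\Big|\mathcal L(h)-\int\phi_gh\Big|\le Cr_N\|h\|_{C^s}\qquad\text{for all }h\in C^s.$$

*Proof.* By the Hahn–Banach theorem, applied to the diagonal of $L^2\times C^s$, it suffices to prove

$$|\mathcal L_\rho(h)|\le C\big(b^{-1-d/2}\|h\|_2+b^{s-1}\|h\|_{C^s}\big)$$

uniformly in $\rho$. By homogeneity, we may assume $\|h\|_2\le b^{s+d/2}$ and $\|h\|_{C^s}\le1$, and must show that $|\mathcal L_\rho(h)|\le Cb^{s-1}$.

Partition the circle into arcs of length comparable to $b$, including the components of $\{|g'|\le b\}$. Give an arc $U$ at distance $r$ from the turning points the weight $w_U=b/(b+r)$. For $u\in C^1$,

$$\Big|\int_U\psi_\rho u\Big|+\Big|\int_Uu\Big|\le Cw_U\big(\sup_U|u|+b\sup_U|u'|\big). \tag{D.3}$$

On an arc containing a turning point, this follows by changing variable to $a=g'$ and using the oddness of $1/a$. On the other arcs it follows from the size of $\psi_\rho$.

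For a product $V$ of $d$ arcs, let $w_V$ be the product of their weights, and put $m_V=b^{-s-d/2}\|h\|_{L^2(V)}$. Then $\sum_Vm_V^2\le1$. After rescaling $V$ to unit size, the Gagliardo–Nirenberg inequality bounds the derivatives of $h$ of order $j\le d+1$ on $V$ by

$$Cb^{s-j}m_V^\vartheta,\qquad \vartheta=\frac{s-d-1}{s+d/2}.$$

Apply (D.3) in each coordinate to $\pi_g\partial_kh$. This uses at most $d+1$ derivatives of $h$ and gives

$$|\mathcal L_\rho(h)|\le Cb^{s-1}\sum_Vw_Vm_V^\vartheta\le Cb^{s-1}\Big(\sum_Vw_V^q\Big)^{1/q},\qquad q=\frac2{2-\vartheta}>1.$$

The last sum is at most $C(\sum_{k\ge1}k^{-q})^d$, which is finite. ∎

### D.3 An Optimal Estimator

Define

$$T(\phi)=\frac1{N-d}\sum_{t=d}^{N-1}\frac{\phi(\mathbf X_t)}{\pi_g(\mathbf X_t)}\{x_{t+1}-g(x_t)\}.$$

Under $f=g+h$, its mean is $\int\phi h^*$, where $h^*=h\pi_f/\pi_g$. By P2, for some $c_2>0$,

$$\|h^*\|_{C^s}\le C,\qquad 2c_2|h|\le|h^*|\le C|h|,\qquad \|h^*-h\|_\infty\le C\|h\|_\infty^2. \tag{D.4}$$

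We use the following consequence of Shao (1995, theorem 1.1). If $\{Y_t\}$ is centered, stationary, and uniformly mixing at an exponential rate, then for $p\ge2$,

$$E\Big|\sum_{t=1}^NY_t\Big|^p\le C\{(NEY_1^2)^{p/2}+NE|Y_1|^p\},$$

where $C$ depends only on $p$ and the mixing bound. With P1, this gives

$$E_f\Big|T(\phi)-\int\phi h^*\Big|^p\le C_p\big(N^{-p/2}\|\phi\|_2^p+N^{1-p}\|\phi\|_p^p\big). \tag{D.5}$$

Let $\mathcal K_b$ be a smooth compactly supported kernel of bandwidth $b$, with integral 1 and vanishing moments of orders $1,\ldots,\lceil s\rceil$, extended periodically. Put $\hat h(z)=T(\mathcal K_b(z-\cdot))$. Taylor's theorem and (D.5) give, uniformly in $z$ and $f$,

$$E_f|\hat h(z)-h^*(z)|^p+b^pE_f|\nabla\hat h(z)-\nabla h^*(z)|^p\le C_pb^{sp}. \tag{D.6}$$

For $p>d$, the Sobolev inequality on cubes of side $b$ then gives $E_f\|\hat h-h^*\|_\infty^p\le C_pb^{sp-d}$. Consequently, uniformly in $f$,

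$$\|\hat h-h^*\|_\infty=o_p(b^{s'})\qquad\text{for every }s'<s. \tag{D.7}$$

Set

$$\hat\lambda_0=\lambda(g)+T(\phi_g),\qquad \hat\lambda=\hat\lambda_0+\mathcal P(\hat h).$$

Suppose that $\|h\|_\infty\le\delta^s$. By (D.1) and (D.4), $\|h^*-h\|_\infty\le Cb^{s+d/2}$. Lemma D.1 and (D.5) then give $E_f|T(\phi_g)-\mathcal L(h)|\le Cr_N$. Interpolation gives $\|\nabla h^*-\nabla h\|_\infty\le Cr_N$, so (D.2) and (D.6) give $E_f|\mathcal P(\hat h)-\mathcal P(h)|\le Cr_N\ell_N$. By Theorem 3.4,

$$E_f|\hat\lambda_0+\mathcal P(h)-\lambda(f)|\le Cr_N,\qquad E_f|\hat\lambda-\lambda(f)|\le Cr_N\ell_N. \tag{D.8}$$

The second bound completes the proof of Theorem 3.2.

### D.4 An Optimal Interval

By P1, the first and last thirds of the sample may be treated as independent, with a total variation error that tends to 0 uniformly over $\mathcal F$.

From the first third, compute the kernel regression estimate of $x_{t+1}$ on $x_t$ alone, with bandwidth $b_1=N^{-1/(2s+1)}$ and a kernel of the order used above. Let $\hat g$ be its nearest point, in the supremum norm, in a finite $N^{-1}$-net of $\mathcal G_\mu$. If the regression estimate is undefined, choose any point of the net.

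If the true map is $g\in\mathcal G_\mu$, the argument for (D.7) applies in one dimension to both the numerator and the denominator of this estimate. It gives $\|\hat g-g\|_\infty=o_p(b_1^{s'})$ for every $s'<s$. Since $d\ge2$, this and interpolation yield

$$\|\hat g-g\|_\infty=o_p(b^s),\qquad \|\hat g'-g'\|_\infty=o_p(r_N/\ell_N). \tag{D.9}$$

Carry out the construction of Section D.3 on the last third, with $\hat g$ in place of $g$. If $\|\hat h\|_\infty>c_2\delta^s$, report $[-\infty,\infty]$. Otherwise report

$$[\hat\lambda_0-Ar_N,\ \hat\lambda+Ar_N\ell_N].$$

To check honesty, take any $f\in\mathcal F$ and condition on $\hat g$. If $\|f-\hat g\|_\infty>\delta^s$, then (D.4) and (D.7) show that $[-\infty,\infty]$ is reported with probability tending uniformly to 1. Otherwise (D.8) applies. Because $\mathcal P\ge0$, Markov's inequality bounds the probability of noncoverage by $C/A$. This is at most $\alpha$ for large $A$.

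Finally, suppose that the true map is $g\in\mathcal G_\mu$. By (D.4), (D.7), and (D.9), the finite interval is reported with probability tending to 1. By (D.2) and (D.9), $\mathcal P(g-\hat g)=o_p(r_N)$. The two bounds in (D.8) now give the rates in Theorem 3.3(b). ∎
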